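# INVERSE COEFFICIENT PROBLEMS FOR VARIATIONAL INEQUALITIES: A SHORT PROOF OF THE OPTIMALITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Hintermüller's first order conditions for the identification of an $H^2$-coefficient in an obstacle problem with $L^2$-forcing, on a bounded Lipschitz domain of dimension at most three. The conditions concern limits of solutions of penalized problems. Both complementarity relations for the adjoint variables follow from one estimate, which requires neither feasibility nor uniform convergence of the penalized states. The shift in the penalty term may be any nonnegative $L^2$-function. One clause of the original statement needs a correction: weak\* convergence of the multipliers in $L^\infty(\Omega)^*$ holds along a subnet, and an example shows that it can fail along every subsequence.

**Mathematics Subject Classification.** 49K20, 35R30, 49J40.

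**Keywords and phrases.** Complementarity, inverse problem, Kato's inequality, optimal control, variational inequality.

## 1. INTRODUCTION

This paper is concerned with the recovery of a parameter $u\in U=\{w\in H^2(\Omega)\mid w\ge\underline\epsilon\}$, where $\underline\epsilon>0$, in the obstacle problem

$$y\in K,\qquad \int_\Omega e(u)\nabla y\cdot\nabla(v-y)\,dx\ge\int_\Omega f(u)(v-y)\,dx\quad\text{for all }v\in K. \tag{1.1}$$

Here $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded Lipschitz domain and $K=\{v\in H_0^1(\Omega)\mid v\ge0\}$. We assume that $e\in C^1(0,\infty)$ satisfies $e\ge\epsilon>0$ on $[\underline\epsilon,\infty)$, and that

$$f(u)=Fu+g,\qquad F\in L(H^2(\Omega),L^2(\Omega)),\quad g\in L^2(\Omega). \tag{A}$$

In lubrication models, $u$ is the width of a gap and $y$ is the pressure. Let $y(u)$ be the unique solution of (1.1). Given data $y_d\in L^2(\Omega)$ and $\alpha>0$, the regularized least squares problem reads

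$$\text{minimize}\quad J(y,u)=\tfrac12\|y-y_d\|_{L^2}^2+\tfrac\alpha2\|u\|_{H^2}^2\quad\text{subject to}\quad u\in U,\ y=y(u). \tag{P}$$

Hintermüller [6, Th. 4.5] derived an optimality system for (P) by penalization, extending work of Ito and Kunisch [8]; see also Barbu [2]. His hypotheses imply ours, and include the requirement that $F$ map into $L^\infty(\Omega)$. The main difficulty lies in the relations $p^*\lambda^*=0$ and $\mu^*y^*=0$, which couple the state $y^*$ and its multiplier $\lambda^*$ to the adjoint state $p^*$ and its multiplier $\mu^*\in L^\infty(\Omega)^*$.

In [6] the penalty term is first shifted so that the penalized states $y_n$ are feasible. The two products are then estimated separately on suitable subsets of $\Omega$. Finally, an $H^2$-bound provides the uniform convergence of $y_n$ that is used to pass from $\mu_ny_n$ to $\mu^*y^*$. For rough coefficients in the plane, uniform convergence is obtained from $W^{1,q}$-estimates in [6, Sect. 4.3] and by Simon and Wollner [11]. For controls in the right hand side, there are also arguments with multipliers in $H^{-1}(\Omega)$. They either admit exceptional sets of small measure [7] or rely on capacity theory [1, 12].

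We replace these steps by the single estimate

$$\int_\Omega\big(\lambda_n|p_n|+|\mu_n|\,y^*\big)\,dx\le C\big(c_n^{-1/2}+\|y_n-y^*\|_{H^1}\big), \tag{1.2}$$

in which $c_n$ is the penalty parameter. The reason behind it is that the *absolute values* $|\mu_n|$ are bounded in $H^1(\Omega)^*$. Convergence in $H^1(\Omega)$ therefore suffices to exchange $y_n$ for $y^*$ before any limit is taken. After this exchange both terms on the left are nonnegative, whatever the sign of $y_n$. We need no uniform regularity estimate, no decomposition of $\Omega$ and no capacity theory. The only regularity result quoted is the boundedness of $y^*$, which serves to define the product $\mu^*y^*$.

The individual tools are known. Lemma 3.1 is a form of Kato's inequality [9], proved by a truncation familiar from relaxed Dirichlet problems [3]. Its case $v=1$ is the $L^1$-bound of [6, 8]. The convexity inequality behind (2.2) is used by Alphonse and Wachsmuth [1, Lem. 3.2] on the transition zone of the penalty, to treat the first product. The test leading to (2.3) follows Schiela and Wachsmuth [10]. Our contribution is the combination of these tools in (1.2), which to our knowledge is new.

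We obtain all the optimality conditions of [6, Th. 4.5]. That theorem also asserts that a *subsequence* of $\{\mu_n\}$ converges weakly\* in $L^\infty(\Omega)^*$. This clause is false, as Example 4.2 shows. We prove it for a subnet, which is what the compactness argument in [6] provides, and we prove subsequential convergence against continuous test functions.

Section 2 introduces the penalized problems, and Section 3 completes the proof. Section 4, which the proof does not use, establishes the existence of approximating sequences and gives the example.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $t^\pm=\max\{\pm t,0\}$. The form $a^u(y,v)=(e(u)\nabla y,\nabla v)$ on $H_0^1(\Omega)$ defines the operator $A^u:H_0^1(\Omega)\to H^{-1}(\Omega)$. Relations between functions hold almost everywhere, and constants $C$ do not depend on $n$. A sequence $(y_n,u_n)$ converges *strongly-weakly* if $y_n$ converges strongly in $H_0^1(\Omega)$ and $u_n$ converges weakly in $H^2(\Omega)$. A *complementarity function* is a map $\Theta:\mathbb R^2\to\mathbb R$ whose zero set is $\{(a,b)\mid a\ge0,\ b\ge0,\ ab=0\}$.

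## 2. REGULARIZATION

We use the smoothing of [6]. Only large penalty parameters matter, so let $c\ge1$, and put

$$\operatorname{sgn}_c(t)=\min\{1,(ct+\tfrac12)^+\},\qquad m_c(t)=\int_{-\infty}^t\operatorname{sgn}_c(\tau)\,d\tau .$$

The value $m_c(t)$, denoted by $\max_c\{t,0\}$ in [6], equals $\frac c2(t+\frac1{2c})^2$ for $|t|\le\frac1{2c}$ and $t^+$ otherwise. In particular $m_c(t)\ge t^+$.

Fix any $\bar\lambda\in L^2(\Omega)$ with $\bar\lambda\ge0$, and set $\ell=\bar\lambda+1$. For $u\in U$ the operator $y\mapsto A^uy-m_c(\bar\lambda-cy)$ is Lipschitz continuous and strongly monotone. Hence

$$A^uy=f(u)+m_c(\bar\lambda-cy) \tag{2.1}$$

has a unique solution $y_c(u)\in H_0^1(\Omega)$. The penalized problem $(\tilde P_c)$ is (P) with $y(u)$ replaced by $y_c(u)$. With $y=y_c(u)$ we associate the functions

$$\lambda=m_c(\bar\lambda-cy)\ge0,\qquad s=\operatorname{sgn}_c(\bar\lambda-cy)\in[0,1].$$

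**Lemma 2.1.** *For $u\in U$ and $y=y_c(u)$ we have*

$$\lambda+csy\le s\ell, \tag{2.2}$$

$$c\|y^-\|\le\|f(u)\|,\qquad \|\lambda\|\le\|\ell\|+\|f(u)\|. \tag{2.3}$$

*Proof.* Since $\operatorname{sgn}_c$ is nondecreasing and vanishes on $(-\infty,-1]$, we have $m_c(t)\le(t+1)\operatorname{sgn}_c(t)$. For $t=\bar\lambda-cy$ this is (2.2). It follows that $cy^-\le\lambda\le\ell+cy^-$. Testing (2.1) with $y^-$ gives

$$c\|y^-\|^2\le(\lambda,y^-)=-a^u(y^-,y^-)-(f(u),y^-)\le\|f(u)\|\,\|y^-\|,$$

and (2.3) follows. □

The first order conditions for $(\tilde P_c)$ are obtained in the usual way.

**Lemma 2.2.** *Let $(y,u)$ solve $(\tilde P_c)$, and let $p\in H_0^1(\Omega)$ be the unique solution of*

$$A^up+csp=y_d-y. \tag{2.4}$$

*Then for all $w\in U$,*

$$\alpha(u,w-u)_{H^2}+(e'(u)(w-u)\nabla y,\nabla p)-(F(w-u),p)\ge0. \tag{2.5}$$

*Proof.* The map $(y,u)\mapsto A^uy-f(u)-m_c(\bar\lambda-cy)$ from $H_0^1(\Omega)\times H^2(\Omega)$ to $H^{-1}(\Omega)$ is $C^1$ near the solution. This holds because $H^2(\Omega)\subset C(\bar\Omega)$, $H_0^1(\Omega)\subset L^4(\Omega)$, and $m_c'$ is bounded and Lipschitz continuous. The derivative with respect to $y$ is the symmetric coercive operator $A^u+cs$. By the implicit function theorem, $y_c$ has a derivative $z$ at $u$ in the direction $h=w-u$, and

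$$a^u(z,v)+(csz,v)=(Fh,v)-(e'(u)h\nabla y,\nabla v)\quad\text{for all }v\in H_0^1(\Omega).$$

For $v=p$ the left hand side equals $(y_d-y,z)$, by (2.4). Optimality gives $(y-y_d,z)+\alpha(u,h)_{H^2}\ge0$, which is therefore (2.5). □

## 3. FIRST ORDER CONDITIONS

### 3.1. An estimate for the adjoint multiplier

The next lemma takes the place of elliptic regularity.

**Lemma 3.1.** *Let $u\in U$, $h\in L^2(\Omega)$ and $0\le b\in L^\infty(\Omega)$. If $p\in H_0^1(\Omega)$ solves $A^up+bp=h$, then*

$$\int_\Omega|bp|\,|v|\,dx\le\|h\|\,\|v\|+\|e(u)\nabla p\|\,\|\nabla v\|\quad\text{for all }v\in H^1(\Omega).$$

*Proof.* For $k\in\mathbb N$ let $v_k=\max\{-|v|,\min\{kp,|v|\}\}$. This function lies in $H^1(\Omega)$ and satisfies $|v_k|\le k|p|$, so $v_k\in H_0^1(\Omega)$. At almost every point $\nabla v_k$ equals $k\nabla p$ or $\pm\nabla v$. Thus $\nabla p\cdot\nabla v_k\ge-|\nabla p||\nabla v|$, and

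$$(bp,v_k)=(h,v_k)-a^u(p,v_k)\le\|h\|\,\|v\|+\|e(u)\nabla p\|\,\|\nabla v\|.$$

As $k\to\infty$, the integrand $bp\,v_k=|bp|\min\{k|p|,|v|\}$ increases to $|bp||v|$. Monotone convergence gives the claim. □

### 3.2. The optimality system

**Theorem 3.2.** *Let the assumptions of Section 1 hold, let $0\le\bar\lambda\in L^2(\Omega)$, and let $\Theta$ be a complementarity function. Suppose that $c_n\to\infty$ and that solutions $(y_n,u_n)$ of $(\tilde P_{c_n})$ converge strongly-weakly to a solution $(y^*,u^*)$ of* (P). *Let $\lambda_n,s_n,p_n$ be the associated functions from Section 2, and put $\mu_n=c_ns_np_n$.*

*Then $\lambda_n$ converges weakly in $L^2(\Omega)$ to some $\lambda^*$, and there are a subsequence $\{n(k)\}$ and $(p^*,\mu^*)\in H_0^1(\Omega)\times L^\infty(\Omega)^*$ with the following properties.*

(a) *We have $p_{n(k)}\rightharpoonup p^*$ in $H_0^1(\Omega)$, and a subnet of $\{\mu_{n(k)}\}$ converges to $\mu^*$ weakly\* in $L^\infty(\Omega)^*$. Moreover, $(\mu_{n(k)},v)\to\mu^*(v)$ for every $v$ in $C(\bar\Omega)$ or in $H_0^1(\Omega)\cap L^\infty(\Omega)$.*

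(b) *The limits satisfy*

$$A^{u^*}p^*+\mu^*+y^*-y_d=0, \tag{3.1}$$

$$\alpha(u^*,w-u^*)_{H^2}+(e'(u^*)(w-u^*)\nabla y^*,\nabla p^*)-(F(w-u^*),p^*)\ge0\quad\text{for all }w\in U, \tag{3.2}$$

$$p^*\lambda^*=0,\qquad \mu^*y^*=0, \tag{3.3}$$

$$A^{u^*}y^*-\lambda^*=f(u^*), \tag{3.4}$$

$$\Theta(\lambda^*,y^*)=0\quad\text{a.e. in }\Omega, \tag{3.5}$$

$$a^{u^*}(p^*,\chi y^*)+(y^*-y_d,\chi y^*)=0\quad\text{for all }\chi\in C^1(\Omega)\text{ with }\chi y^*\in H_0^1(\Omega), \tag{3.6}$$

$$a^{u^*}(p^*,p^*)+(y^*-y_d,p^*)\le0. \tag{3.7}$$

These are the conditions (4.8)–(4.14) of [6], in the same order. Equation (3.1) is tested with $H_0^1(\Omega)\cap L^\infty(\Omega)$, the common domain of its terms. The requirement $\chi y^*\in H_0^1(\Omega)$ only says that (3.6) is defined, and it holds for all $\chi\in C^1(\bar\Omega)$.

The product $\mu^*y^*$ is the functional $\chi\mapsto\mu^*(\chi y^*)$ on $L^\infty(\Omega)$. It is well defined by (3.4) and the following classical fact: if $d\le3$ and $a\in L^\infty(\Omega)$ is bounded below by a positive constant, then every $y\in H_0^1(\Omega)$ with $\operatorname{div}(a\nabla y)\in L^2(\Omega)$ is bounded [5, Th. 8.15].

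*Proof.* Since $H^2(\Omega)$ embeds compactly in $C(\bar\Omega)$, we have $u_n\to u^*$ uniformly. Hence, for every continuous $\theta:(0,\infty)\to\mathbb R$,

$$\sup_n\|\theta(u_n)\|_{L^\infty}<\infty,\qquad \theta(u_n)z_n\to\theta(u^*)z\ \text{ in }L^2\ \text{ whenever }z_n\to z\text{ in }L^2. \tag{3.8}$$

*Step 1: the state equation.* By (2.3) the sequence $\lambda_n=A^{u_n}y_n-f(u_n)$ is bounded in $L^2(\Omega)$. By (3.8) and (A) it converges weakly in $H^{-1}(\Omega)$ to $\lambda^*:=A^{u^*}y^*-f(u^*)$. Thus $\lambda_n\rightharpoonup\lambda^*\ge0$ in $L^2(\Omega)$, and (3.4) holds. We have $y^*\ge0$, and the choice $v=0$ in (1.1) gives $(\lambda^*,y^*)\le0$. This proves (3.5).

*Step 2: the estimate (1.2).* Testing (2.4) with $p_n$ yields

$$a^{u_n}(p_n,p_n)+c_n(s_np_n,p_n)=(y_d-y_n,p_n). \tag{3.9}$$

Hence $\|p_n\|_{H^1}\le C$ and, since $s_n^2\le s_n$, also $\|s_np_n\|\le Cc_n^{-1/2}$. Lemma 3.1 now gives

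$$\int_\Omega|\mu_n|\,|v|\,dx\le C\|v\|_{H^1}\quad\text{for all }v\in H^1(\Omega). \tag{3.10}$$

Multiply (2.2) by $|p_n|$ and add $|\mu_n|(y^*-y_n)$ to both sides. The result is

$$\lambda_n|p_n|+|\mu_n|\,y^*\le\ell\,s_n|p_n|+|\mu_n|(y^*-y_n).$$

We integrate, and apply the Cauchy–Schwarz inequality to the first term on the right and (3.10) to the second. This proves (1.2). In particular,

$$(\lambda_n,|p_n|)\to0\qquad\text{and}\qquad(|\mu_n|,y^*)\to0. \tag{3.11}$$

*Step 3: passage to the limit.* By (3.10) with $v=1$, the sequence $\{\mu_n\}$ is bounded in $L^1(\Omega)$. Choose a subsequence, not relabelled, such that $p_n\to p^*$ weakly in $H_0^1(\Omega)$ and strongly in $L^2(\Omega)$, and such that $(\mu_n,v)$ converges for all $v$ in the separable space $C(\bar\Omega)$. By the Banach–Alaoglu theorem, a subnet of this subsequence has a weak\* limit $\mu^*\in L^\infty(\Omega)^*$. Then $\mu^*(v)=\lim_n(\mu_n,v)$ for each $v\in L^\infty(\Omega)$ for which this limit exists. From (2.4) and (3.8) we obtain

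$$(\mu_n,v)\to(y_d-y^*,v)-a^{u^*}(p^*,v)\quad\text{for all }v\in H_0^1(\Omega). \tag{3.12}$$

This proves (a) and (3.1).

By (3.11) we have $(\lambda^*,|p^*|)=0$ and $\mu^*(\chi y^*)=0$ for all $\chi\in L^\infty(\Omega)$. This is (3.3).

By (3.12), condition (3.6) amounts to $(\mu_n,v)\to0$ for $v=\chi y^*$. If $\chi$ is bounded, this is contained in (3.11). In general, every $\varphi\in C_c^\infty(\Omega)$ satisfies $|v|\le\|\chi\|_{L^\infty(\operatorname{supp}\varphi)}\,y^*+|v-\varphi|$. So (3.10) and (3.11) give $\limsup_n|(\mu_n,v)|\le C\|v-\varphi\|_{H^1}$, which can be made arbitrarily small.

For (3.2) consider (2.5) at $(y_n,u_n,p_n)$. The second term converges by (3.8), and the third because $p_n\to p^*$ in $L^2(\Omega)$. For the first, weak lower semicontinuity of the norm gives $\limsup_n(u_n,w-u_n)_{H^2}\le(u^*,w-u^*)_{H^2}$.

Finally, (3.9) implies

$$(y_d-y_n,p_n)\ge a^{u_n}(p_n,p_n)\ge2a^{u_n}(p_n,p^*)-a^{u_n}(p^*,p^*),$$

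and (3.7) follows in the limit by (3.8). □

### 3.3. Rough coefficients

The same proof applies to less regular parameters, as considered in [6, Sect. 4.3]. Replace $H^2(\Omega)$ throughout, including in (A), by a Hilbert space $\mathcal U$ compactly embedded in $L^2(\Omega)$, and let $U=\{w\in\mathcal U\mid\underline\epsilon\le w\le\bar\epsilon\}$ with $\bar\epsilon<\infty$.

In Lemma 2.2 the implicit function theorem is then applied with the parameter space $\mathcal U\cap L^\infty(\Omega)$. Property (3.8) follows from dominated convergence, because $u_n\to u^*$ in measure with values in $[\underline\epsilon,\bar\epsilon]$. Nothing else changes. Thus Theorem 3.2 holds in this setting for $d\le3$, and no $W^{1,q}$-estimate is needed.

## 4. THE APPROXIMATING SEQUENCES

### 4.1. Existence

Sequences as in Theorem 3.2 always exist [6, Th. 4.4]. Our example relies on this fact, so we derive it from Lemma 2.1.

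**Proposition 4.1.** *Under the assumptions of Section 1, each problem $(\tilde P_c)$, $c\ge1$, has a solution. If $c_n\to\infty$, every sequence of solutions of $(\tilde P_{c_n})$ has a subsequence that converges strongly-weakly to a solution of* (P).

*Proof.* Let $u_n\in U$ converge weakly to $u$, let $c_n\ge1$, and put $y_n=y_{c_n}(u_n)$. Then $u\in U$. By (2.3), along a subsequence $f(u_n)+\lambda_n$ converges to some $f(u)+\lambda$ weakly in $L^2(\Omega)$, hence strongly in $H^{-1}(\Omega)$. Since $A^{u_n}\to A^u$ in operator norm, we get $y_n\to y:=(A^u)^{-1}(f(u)+\lambda)$ in $H_0^1(\Omega)$.

If $c_n\equiv c$, then $y=y_c(u)$. Applied to a minimizing sequence, this shows that $(\tilde P_c)$ has a solution.

If $c_n\to\infty$, then $\lambda\ge0$, and $y\ge0$ by (2.3). By (2.2) we have $c_ny_n\le\ell$ wherever $\lambda_n>0$, so $(\lambda,y)\le\lim_n c_n^{-1}(\lambda_n,\ell)=0$. Therefore $y=y(u)$, and the whole sequence $\{y_n\}$ converges.

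Now let $(y_n,u_n)$ solve $(\tilde P_{c_n})$. For every $w\in U$,

$$J(y_n,u_n)\le J(y_{c_n}(w),w)\to J(y(w),w).$$

So $\{u_n\}$ is bounded, and a subsequence of $(y_n,u_n)$ converges strongly-weakly to some $(y(u^*),u^*)$. This pair solves (P) by weak lower semicontinuity of $J$. □

### 4.2. Failure of sequential weak\* convergence

The subnet in Theorem 3.2 cannot be replaced by a subsequence, even under the hypotheses of [6] and however $\bar\lambda$ is chosen.

**Example 4.2.** Let $\Omega=(-1,1)$, $\underline\epsilon=1$ and $e(z)=z$. Put $\hat y(x)=(x^+)^2(1-x)$, let $\hat\lambda$ be the indicator function of $(-1,0)$, and set

$$Fu=-(u\hat y')',\qquad g=-\hat\lambda,\qquad y_d=\hat y+1.$$

Since $\hat y\in W^{2,\infty}(\Omega)$, the operator $F$ is bounded from $H^2(\Omega)$ to $L^\infty(\Omega)$, and hence completely continuous into $H^{-1}(\Omega)$. So the hypotheses of [6, Th. 4.5] on the data are satisfied.

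For every $u\in U$ we have $A^u\hat y=f(u)+\hat\lambda$ and $\hat\lambda\hat y=0$, so that $y(u)=\hat y$. Thus the only solution of (P) is $(y^*,u^*)=(\hat y,1)$, and $\lambda^*=\hat\lambda$.

Take any $0\le\bar\lambda\in L^2(\Omega)$ and any sequence as in Theorem 3.2. Suppose that a subsequence of $\{\mu_n\}$ converges weakly\* in $L^\infty(\Omega)^*$. It is then weakly Cauchy in $L^1(\Omega)$. Since $L^1(\Omega)$ is weakly sequentially complete [4, Th. IV.8.6], its limit $\mu^*$ belongs to $L^1(\Omega)$.

Apply Theorem 3.2 to this subsequence. Equation (3.1) reads $-(p^*)''=1-\mu^*$, so $p^*\in C^1[-1,1]$. By (3.3) we have $p^*=0$ on $(-1,0)$ and $\mu^*=0$ on $(0,1)$. Hence $p^*(0)=(p^*)'(0)=0$, and $p^*(x)=-x^2/2$ on $(0,1)$. This contradicts $p^*(1)=0$.
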